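# A Template Theorem for Robust Program Analysis in Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust program analysis responds predictably to changes in its input, but it is not clear how much precision must be given up in return. This paper studies that cost for analyses that are robust under linear simulations and report their results in linear integer/rational arithmetic. Consider a flow graph whose edges are conjunctions of linear constraints over rational variables. We prove that some sound and robust analysis establishes a proposed summary of it if and only if there is one finite template of linear terms such that the summary contains the template hull of every path. The condition is necessary even for uncomputable analyses. When it holds, the summary is established by a computable analysis that is robust under all root-preserving stuttering simulations.

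For conjunctive loop bodies over the rationals, the same condition characterizes what robust iteration operators can prove. If the constraints are non-strict, the lifting recipe of Kincaid and Zhu suffices to prove all of it. For unguarded affine loops the condition becomes explicit: apart from finitely many iterations, only a finite-monoid quotient of the loop is visible. In particular, every robust iteration operator with linear-arithmetic output summarizes the rational loop `x := 2x` by *true*.

## 1 Introduction

We want a program analysis to prove a great deal, and we want its answers to be stable when the program is edited. This paper asks how far these two wishes are compatible.

Kincaid and Zhu [13] call an analysis *robust* if a relationship between two programs always carries over to their analysis results. In their principal setting, programs and results are formulas of linear arithmetic, and the relationships are linear simulations. They give a recipe that produces robust analyses by lifting them from restricted models of computation, and they ask how much further the recipe can be taken. Behind this question lie three more basic ones:

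- *(Precision)* Which true facts about a program can a robust analysis prove?
- *(Completeness)* Can a robust analysis designed by other means prove facts that the recipe cannot?
- *(Computability)* Would it help to drop the requirement that the analysis be an algorithm?

These questions concern all robust analyses at once, so constructing further examples cannot settle them. Undecidability does not settle them either, since an analysis that need not be robust can simply store any correct answer for a given program. We show that robustness imposes a geometric limit, and we identify it exactly.

Throughout, analyses are sound and their results are linear-arithmetic formulas. Our contributions are:

- (Section 4) On a flow graph with conjunctive edges over rational variables, every robust analysis is bounded by a template. There is a finite set of linear terms such that the analysis knows no more than one learns by bounding these terms along each path separately.
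- (Section 5) On such graphs this is the only limit. Every summary that respects it is established by a computable analysis, which is defined on all flow graphs and is robust under all root-preserving stuttering simulations.
- (Section 6) We obtain the corresponding characterization for iteration and non-termination operators on conjunctive rational loops. We deduce that the lifting recipe is complete for summarizing such loops when their constraints are non-strict. We also describe the attainable summaries of unguarded affine loops, and show that no robust operator is exact on all difference-bound relations.

The characterization is for one program at a time, and we do not claim that its condition is decidable. For integer variables, and for iteration operators applied to disjunctive bodies, we prove necessary conditions only.

### 1.1 Related Work

*Robust and monotone analyses.* Kincaid [12] proposed summarizing a loop through an abstract machine that simulates it. Analyses in this style use vector addition systems [17, 21], deterministic affine systems [22], and solvable polynomial ideals [6]. The closest work to ours is [13], which proves that such analyses are robust under linear simulations. All of these works construct analyses, whereas Section 4 bounds every possible construction. The summaries of [6] are nonlinear, so our bound does not apply to them.

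*Templates and acceleration.* Template polyhedra are due to Sankaranarayanan, Sipma, and Manna [19], and Jeannet et al. [10] use templates to approximate the powers of a matrix. There, templates are a design choice. Here they are forced by robustness. Exact linear-arithmetic closures are known for finite-monoid affine loops [2, 7] and for difference-bound and octagonal relations [4, 5]. Section 6.3 relates both classes to robustness.

*Limits of linear invariants.* Monniaux [15] proves that the existence of polyhedral invariants for linear programs is undecidable, and Shoham [20] proves the analogous result for linear integer invariants. Monniaux and Le Guen [16] show that polyhedral analysis can lose precision when variables are added. Our limit is independent of computability, and it applies to loops that have very simple invariants.

*Sources of the technique.* Studying a relation through maps out of its powers is the method of polymorphisms from constraint satisfaction [11]. That linear formulas cannot follow curved sets is familiar from [1, 20]. Gardner, Hug, and Weil [8] classify linearly covariant operations on convex bodies under continuity assumptions. We also use lexicographic separation [14] and a theorem of the alternative due to Rockafellar [18].

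## 2 Overview

Consider three programs over rational variables. The third is the running example of [13] with a symbolic loop bound.

```
L1:  while (*) x = x + 2;

L2:  while (*) x = 2*x;

L3:  x = 1; y = 0;
     while (x < n) { x++; y += x; }
     assert(y >= 0);
```

After $k$ iterations, the input and output of L1 lie on the line $x'-x=2k$. These lines are parallel, so the value of the single term $x'-x$ describes each of them. A robust analysis can summarize L1 exactly.

For L2 the lines are $x'=2^kx$. A nonzero linear term is bounded on at most one of them, so a finite template says nothing about almost all of them. Our theorem concludes that a robust analysis says nothing about L2. It cannot even report that $x$ keeps its sign.

The intuition is as follows. Run two copies of L2 side by side. Every linear combination of the two variables again behaves like L2, so robustness ties the summary of the pair to the summary of L2 in infinitely many ways. The input and output vectors of the pair are always parallel. A linear formula cannot retain this fact for infinitely many ratios $2^k$, so it admits an independent input and output. Linear combinations of these produce every pair $(x,x')$.

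The theorem also shows what can be recovered. If L2 is guarded by $x\ge0$, then for $k\ge1$ its lines become rays in the convex set $0\le x\le x'$, and a robust analysis can report this.

Finally, L3 shows the effect of compositionality. Interval analysis proves its assertion, and so does a suitable robust analysis of the whole program. No robust iteration operator applied to its loop body yields a summary that proves the assertion (Example 1).

## 3 Background and Notation

### 3.1 Linear Arithmetic

A subset of $\mathbb Q^N$ is **definable** if it is defined by a first-order formula over $(\mathbb Q,0,1,+,<)$ with a predicate for the integers. We identify formulas with the sets they define. A **polyhedron** is the solution set of finitely many strict or non-strict linear inequalities. Linear forms and maps have rational coefficients.

**Fact 1** ([3, Theorem 7] and [9]). *Every definable subset of $\mathbb Q^N$ is, effectively, a finite union of sets*
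$$(a+\mathbb Np_1+\dots+\mathbb Np_s)+C,$$
*where $a,p_1,\dots,p_s\in\mathbb Z^N$ and $C\subseteq[0,1)^N$ is a nonempty polyhedron.*

The result in [3] is stated over the reals. Its proof is an induction on formulas that applies unchanged over $\mathbb Q$.

For a finite set $A$ of linear forms, write $u\sim_Av$ if $a(u)$ and $a(v)$ have the same sign (negative, zero, or positive) for all $a\in A$.

Let $T$ be definable, and write the constraints of its polyhedra $C$ with integer coefficients and constants. Let $\Phi$ consist of their linear parts together with the coordinate forms. The signs of $\varphi(\xi)-k$, for $\varphi\in\Phi$ and $k\in\mathbb Z$, determine $\lfloor\xi\rfloor$ and the constraints satisfied by $\xi-\lfloor\xi\rfloor$. They therefore determine whether $\xi\in T$. A bounded set meets only finitely many hyperplanes $\varphi=k$, so:

- **(D1)** If $\delta\sim_\Phi\delta'$, then for each $\xi$ and all sufficiently small $\varepsilon>0$, we have $\xi+\varepsilon\delta\in T$ iff $\xi+\varepsilon\delta'\in T$.
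- **(D2)** Every segment can be cut at finitely many points so that membership in $T$ is constant on each open piece.

### 3.2 Transition Formulas

A **transition formula** over $\mathbb Q^d$ is a definable set $F\subseteq\mathbb Q^d\times\mathbb Q^d$. We write $F\cdot G$ for relational composition, $F^k$ for $k$-fold composition, and $F^*=\bigcup_{k\ge0}F^k$. The set of states with an infinite run is $F^\omega$.

The product $F\times G$ runs $F$ and $G$ in lockstep on disjoint variables. We write $F^{\times r}$ for the $r$-fold product, and view its transitions as $r$-tuples of transitions of $F$.

A linear map acts on pairs of states componentwise. It is a **simulation** from $F$ to $G$ if $f(F)\subseteq G$. The set of these simulations is $\mathrm{Hom}(F,G)$.

An **iteration operator** assigns to each transition formula $F$ a transition formula $F^\circledast\supseteq F^*$ over the same space. It is **robust** if $f(F)\subseteq G$ implies $f(F^\circledast)\subseteq G^\circledast$ for all linear $f$. A **non-termination operator** assigns a definable set $F^\Omega\supseteq F^\omega$, and its robustness is defined in the same way. Operators need not be computable.

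The recipe of [13, Section 5] starts with a class $\mathbf D$ of transition formulas that has **best abstractions**. This means that each $H$ has a simulation $\eta_H$ to some $\alpha(H)\in\mathbf D$, and each simulation from $H$ to a member of $\mathbf D$ is $\eta_H$ followed by a simulation. The **lifting** of a robust iteration operator $\star$ on $\mathbf D$ is
$$H\mapsto\eta_H^{-1}\bigl(\alpha(H)^\star\bigr).$$
It is a robust iteration operator [13]. For $F\in\mathbf D$ its value is contained in $F^\star$, because the identity of $F$ factors through $\eta_F$.

### 3.3 Flow Graphs

A **flow graph** $G$ over $\mathbb Q^d$ is a finite rooted directed graph with a transition formula $w_G(e)$ on each edge. The weight $w_G(\pi)$ of a path is the composition of its edge weights, and the empty path has the identity relation as its weight.

The graph is **polyhedral** if every edge weight is a polyhedron. Any graph whose weights avoid the integer predicate can be put in this form, by routing the disjuncts of each weight through fresh vertices.

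An **analysis** $\mathcal A$ assigns to each flow graph $G$ and vertex $v$ a transition formula $\mathcal A(G)(v)$ that contains $w_G(\pi)$ for every path $\pi$ from the root to $v$.

A **shape** from $H$ to $G$ is a pair $\sigma=(h,\rho)$. Here $h$ maps vertices to vertices and the root to the root. The function $\rho$ sends each edge $(u,v)$ either to an edge $(h(u),h(v))$ of $G$ or, provided $h(u)=h(v)$, to the empty path. Define
$$\mathrm{Hom}_\sigma=\{f\text{ linear}: f(w_H(e))\subseteq w_G(\rho(e))\text{ for all edges }e\text{ of }H\}.$$
The pairs $\langle h,f\rangle$ with $f\in\mathrm{Hom}_\sigma$ are the root-preserving *stuttering simulations* of [13].

An analysis is **strongly robust** if $f(\mathcal A(H)(v))\subseteq\mathcal A(G)(h(v))$ for all such pairs. It is **robust** if this holds whenever $H$ and $G$ have the same underlying graph and $\sigma$ is the identity shape.

## 4 Robust Analyses Are Bounded by Templates

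This section states the main theorem and proves that its condition is necessary. We first define template hulls (Section 4.1). We then prove a geometric proposition (Section 4.2) and apply it to the powers of a program (Section 4.3).

### 4.1 The Template Theorem

A vector is **lexicographically positive** if it has a nonzero entry and its first nonzero entry is positive.

**Definition 1.** A **template** on a finite-dimensional rational space $U$ is a finite set $B$ of linear forms. A list $b_1,\dots,b_j$ of forms **separates** $y\in U$ from $K\subseteq U$ if
$$\bigl(b_1(z-y),\dots,b_j(z-y)\bigr)$$
is lexicographically positive for every $z\in K$. The **template hull** $\mathrm{hull}_B(K)$ is the set of points that no list from $B$ separates from $K$.

Lists of length one give the usual template polyhedron, which bounds each term of $B$ as tightly as $K$ permits. Longer lists remove only points on its bounding hyperplanes. Repeating a form has no effect, so only finitely many lists matter. The hull contains $K$, grows with $K$, and shrinks as $B$ grows.

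**Theorem 1 (Template theorem).** *Let $G$ be a polyhedral flow graph over $\mathbb Q^d$, and let $S(v)$ be a transition formula over $\mathbb Q^d$ for each vertex $v$. The following are equivalent.*

1. *Some robust analysis satisfies $\mathcal A(G)(v)\subseteq S(v)$ for all $v$.*
2. *There is a template $B$ on $\mathbb Q^d\times\mathbb Q^d$ such that $\mathrm{hull}_B(w_G(\pi))\subseteq S(v)$ for all $v$ and all paths $\pi$ from the root to $v$.*
3. *Some computable, strongly robust analysis satisfies $\mathcal A(G)(v)\subseteq S(v)$ for all $v$.*

Clearly (3) implies (1). We prove (1) ⇒ (2) in this section and (2) ⇒ (3) in the next.

### 4.2 Convex Towers

The following definition records what robustness says about the summaries of several copies of a program.

**Definition 2.** Let $U$ have dimension $D$. A **convex tower** on $U$ consists of definable sets $T_r\subseteq U^{\times r}$, for $1\le r\le D+1$, such that whenever $r\ge2$ and $(z_1,\dots,z_r)\in T_r$:

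- *(Mix)* $((1-t)z_1+tz_2,\,z_2,\dots,z_r)\in T_r$ for all rational $0\le t<1$;
- *(Drop)* $(z_1,z_3,\dots,z_r)\in T_{r-1}$.

**Proposition 1.** *For every convex tower there is a template $B$ with the following property. If $K\subseteq U$ satisfies $K^{\times r}\subseteq T_r$ for all $r\le D+1$, then $\mathrm{hull}_B(K)\subseteq T_1$.*

The point is that $B$ does not depend on $K$. Say that $y$ is **$A$-between** $p$ and $q$ if $y-p\sim_Aq-y$. These points form a box with opposite corners $p$ and $q$. The rule (Mix) only moves $z_1$ along a segment. The key step is that, in a definable set, it can move $z_1$ throughout such a box.

**Lemma 1 (Sliding).** *Let $r\ge2$, and let $T_r$ be definable and satisfy (Mix). There is a finite set $A$ of forms on $U$ such that, if $(p,q,\bar z)\in T_r$ and $y$ is $A$-between $p$ and $q$, then $(y,q,\bar z)\in T_r$.*

*Proof.* Take $\Phi$ for $T_r$ as in Section 3.1, and let $A$ consist of the forms $u\mapsto\varphi(u,0,\dots,0)$ for $\varphi\in\Phi$. Fix $q$ and $\bar z$, and call $u$ *good* if $(u,q,\bar z)\in T_r$.

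Put $\delta=y-p$. For $0\le t\le1$, put $p_t=p+t\delta$ and
$$\delta_t=q-p_t=(q-y)+(1-t)\delta.$$
Since $q-y\sim_A\delta$, we have $\delta_t\sim_A\delta$.

By (D2), there are $0=t_0<\dots<t_m=1$ such that the goodness of $p_t$ is constant on each open interval between them. The point $p_0$ is good. Let $s=t_i$ and $t=t_{i+1}$, and suppose that $p_s$ is good. We show that $p_t$ is good.

By (Mix), $p_s+\varepsilon\delta_s$ is good for small $\varepsilon>0$. By (D1), so is $p_s+\varepsilon\delta$. Hence all points strictly between $p_s$ and $p_t$ are good.

In particular $p_t-\varepsilon\delta$ is good for small $\varepsilon>0$. By (D1), so is $u=p_t-\varepsilon\delta_t$. Now $q-u=(1+\varepsilon)\delta_t$, and therefore
$$p_t=u+\tfrac{\varepsilon}{1+\varepsilon}(q-u).$$
By (Mix), $p_t$ is good. By induction, $p_1=y$ is good. ∎

We need two further facts of polyhedral geometry. Their proofs are in Appendix A.

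**Lemma 2 (Merging).** *For each finite set $A$ of forms there is a finite set $A^+$ with the following property. If $u_1\sim_{A^+}\delta_1$ and $u_2\sim_{A^+}\delta_2$, then some $u$ that is $A$-between $u_1$ and $u_2$ satisfies $u\sim_A\delta_1+\delta_2$.*

Say that $z_1,\dots,z_r$, with $r\ge1$, are **$A$-balanced at $y$** if there are vectors $\delta_i\sim_Az_i-y$ with $\delta_1+\dots+\delta_r=0$.

**Lemma 3 (Balancing).** *For each finite set $A$ of forms there is a template $B$ such that, for every $K$ and every $y\in\mathrm{hull}_B(K)$, some $r\le D+1$ points of $K$ are $A$-balanced at $y$.*

*Proof of Proposition 1.* We construct finite sets $A_1\subseteq\dots\subseteq A_{D+1}$ such that

> if $(z_1,\dots,z_r)\in T_r$ is $A_r$-balanced at $y$, then $y\in T_1$.

Let $A_1$ be a basis of the forms on $U$. A single point that is $A_1$-balanced at $y$ equals $y$, so the claim holds for $r=1$.

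For $r\ge2$, let $A$ be the union of $A_{r-1}$ and the set that Lemma 1 gives for $T_r$. Put $A_r=A\cup A^+$. Suppose that $(z_1,\dots,z_r)\in T_r$ is $A_r$-balanced at $y$, with witnesses $\delta_1,\dots,\delta_r$.

Apply Lemma 2 to $z_1-y$ and $z_2-y$, and translate by $y$. This gives a point $z$ that is $A$-between $z_1$ and $z_2$ and satisfies $z-y\sim_A\delta_1+\delta_2$. By Lemma 1, $(z,z_2,\dots,z_r)\in T_r$. By (Drop), $(z,z_3,\dots,z_r)\in T_{r-1}$. This tuple is $A_{r-1}$-balanced at $y$, with witnesses $\delta_1+\delta_2,\delta_3,\dots,\delta_r$. So $y\in T_1$ by induction.

Finally, let $B$ be the template that Lemma 3 gives for $A_{D+1}$. If $y\in\mathrm{hull}_B(K)$, then some tuple in $K^{\times r}\subseteq T_r$ is $A_{D+1}$-balanced at $y$. It is then $A_r$-balanced, so $y\in T_1$. ∎

### 4.3 Necessity

*Proof of Theorem 1, (1) ⇒ (2).* Let $G_r$ have the same underlying graph as $G$, with weights $w_G(e)^{\times r}$. Fix a vertex $v$. Put $U=\mathbb Q^d\times\mathbb Q^d$ and $T_r=\mathcal A(G_r)(v)\subseteq U^{\times r}$.

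Each $w_G(e)$ is convex. Hence the linear map
$$(x_1,\dots,x_r)\mapsto((1-t)x_1+tx_2,\,x_2,\dots,x_r)$$
sends each edge weight of $G_r$ into itself, and robustness gives (Mix). Deleting the second copy sends each weight of $G_r$ into the corresponding weight of $G_{r-1}$, and robustness gives (Drop). So the $T_r$ form a convex tower. Let $B_v$ be its template from Proposition 1.

For a path $\pi$ from the root to $v$, soundness gives $w_G(\pi)^{\times r}=w_{G_r}(\pi)\subseteq T_r$. Therefore
$$\mathrm{hull}_{B_v}(w_G(\pi))\subseteq T_1=\mathcal A(G)(v)\subseteq S(v).$$
Take $B=\bigcup_vB_v$. ∎

The proof uses only invertible simulations and simulations that delete variables. The bound therefore applies to every analysis that is monotone, commutes with linear changes of basis, and is robust under projection.

## 5 From Templates to Robust Analyses

This section shows that every template bound can be met. To establish $S$ for $G$, a robust analysis must establish $f^{-1}(S)$ for every program with a simulation $f$ to $G$. The obvious candidate intersects these sets over all $f$. That intersection need not be definable, because the expression $f(z)$ multiplies two unknowns. Passing to a template hull removes the multiplication, by the following lemma (proved in Appendix A).

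**Lemma 4.** *Let $K\subseteq\mathbb Q^p$ be definable, and let $\beta:\mathbb Q^p\times\mathbb Q^q\to\mathbb Q^j$ be affine in each argument separately. Then*
$$\{v:\beta(u,v)\text{ is lexicographically positive for all }u\in K\}$$
*is definable, and a formula for it can be computed.*

*Proof of Theorem 1, (2) ⇒ (3).* For a set $\mathcal F$ of linear maps, write $\mathcal Fz=\{f(z):f\in\mathcal F\}$. For an arbitrary flow graph $H$, define
$$\mathcal A(H)(v)=\bigl\{z:\ \mathrm{hull}_B(\mathrm{Hom}_\sigma z)\subseteq S(h(v))\text{ for every shape }\sigma=(h,\rho)\text{ from }H\text{ to }G\bigr\}.$$

*Computability.* There are finitely many shapes, so fix one. Each $w_G(\rho(e))$ is a polyhedron. Thus $f\in\mathrm{Hom}_\sigma$ is a finite conjunction of conditions of the form "$a(f(z))>c$ for all $z\in w_H(e)$" or "$a(f(z))\ge c$ for all $z\in w_H(e)$". Lemma 4 applies to these, with $\beta(z,f)=(a(f(z))-c)$ and $\beta(z,f)=(a(f(z))-c,\,1)$ respectively. So $\mathrm{Hom}_\sigma$ is an effectively definable set of matrices.

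Apply Lemma 4 again, with $K=\mathrm{Hom}_\sigma$ and $\beta(f,(z,y))=(b_i(f(z)-y))_{i\le j}$. It follows that "$b_1,\dots,b_j$ separates $y$ from $\mathrm{Hom}_\sigma z$" is effectively definable in $(z,y)$. Only finitely many lists matter, so the same is true of "$y\in\mathrm{hull}_B(\mathrm{Hom}_\sigma z)$". Quantifying over $y$ gives a formula for $\mathcal A(H)(v)$.

*Soundness.* Let $z\in w_H(\pi)$, where $\pi$ leads from the root to $v$. Then $\rho(\pi)$ leads from the root of $G$ to $h(v)$, and $\mathrm{Hom}_\sigma z\subseteq w_G(\rho(\pi))$. By (2), its hull lies in $S(h(v))$.

*Strong robustness.* Let $\tau=(k,\rho_0)$ be a shape from $H$ to $H'$, let $g\in\mathrm{Hom}_\tau$, and let $z\in\mathcal A(H)(v)$. Any shape $\sigma=(h,\rho)$ from $H'$ to $G$ composes with $\tau$ to give a shape $\sigma\tau$ from $H$ to $G$. If $f\in\mathrm{Hom}_\sigma$, then $fg\in\mathrm{Hom}_{\sigma\tau}$. Hence
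$$\mathrm{hull}_B(\mathrm{Hom}_\sigma\,g(z))\subseteq\mathrm{hull}_B(\mathrm{Hom}_{\sigma\tau}\,z)\subseteq S(h(k(v))).$$
So $g(z)\in\mathcal A(H')(k(v))$.

*Precision.* Take $H=G$ and the identity shape $\sigma$. The identity map lies in $\mathrm{Hom}_\sigma$, so $z\in\mathrm{hull}_B(\mathrm{Hom}_\sigma z)$ for all $z$. Thus $\mathcal A(G)(v)\subseteq S(v)$. ∎

## 6 Robust Iteration Operators

An algebraic analysis summarizes a loop from its body alone, using an iteration operator. This section transfers the template theorem to such operators (Section 6.1), and applies it to the lifting recipe (Section 6.2), affine loops (Section 6.3), and integer loops (Section 6.4).

### 6.1 Attainable Summaries

Call a transition formula $S$ **attainable** for $F$ if some robust iteration operator satisfies $F^\circledast\subseteq S$.

**Theorem 2.**

1. *Let $F=P_1\cup\dots\cup P_s$ be a union of polyhedra. For each robust iteration operator there is a template $B$ such that $\mathrm{hull}_B(P_{i_1}\cdots P_{i_k})\subseteq F^\circledast$ for all $k\ge0$ and all $i_1,\dots,i_k$.*
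2. *Let $F$ be a polyhedron. Then $S$ is attainable for $F$ iff there is a template $B$ with $\mathrm{hull}_B(F^k)\subseteq S$ for all $k\ge0$.*
3. *Let $F$ be a polyhedron and $S$ a definable set of states. Some robust non-termination operator satisfies $F^\Omega\subseteq S$ iff there is a template $B$ with $\mathrm{hull}_B(F^\omega)\subseteq S$.*

*In (2) and (3), the operator can be chosen to be computable.*

*Proof.* For (1), put $F_r=\bigcup_iP_i^{\times r}$ and $T_r=F_r^\circledast$. The two maps of Section 4.3 are simulations from $F_r$ to $F_r$ and to $F_{r-1}$, so the $T_r$ form a convex tower. Moreover $(P_{i_1}\cdots P_{i_k})^{\times r}\subseteq F_r^*\subseteq T_r$. Proposition 1 gives (1), and hence necessity in (2).

For sufficiency in (2), define
$$H^\circledast=\{z:\mathrm{hull}_B(\mathrm{Hom}(H,F)\,z)\subseteq S\}.$$
This is computable by the same two applications of Lemma 4 as in Section 5. It is sound because $z\in H^k$ implies $\mathrm{Hom}(H,F)z\subseteq F^k$. It is robust because simulations compose. It satisfies $F^\circledast\subseteq S$ because $\mathrm{Hom}(F,F)$ contains the identity.

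For (3), work in $U=\mathbb Q^d$. Necessity uses the tower $T_r=(F^{\times r})^\Omega\supseteq(F^\omega)^{\times r}$. Sufficiency uses the displayed definition with $z$ a state. It is sound because simulations map $H^\omega$ into $F^\omega$. ∎

### 6.2 Completeness of Lifting

**Theorem 3.** *Let $F$ be defined by a conjunction of non-strict linear inequalities. Every summary attainable for $F$ is attained by the lifting of a computable operator from a class with computable best abstractions.*

The construction generalizes the abstraction by lossy translations in [13].

*Proof.* Write $F=\{z:Mz\le c\}$ and $F_0=\{z:Mz\le0\}$. Let $\mathbf D$ consist of the products $F^{\times a}\times F_0^{\times b}$ for $a,b\ge0$.

Given $H$, use Fact 1 to compute points $q_i$ and directions $p_j$ that generate its closed convex hull. Then $\mathrm{Hom}(H,F)$ is defined by the finitely many inequalities $Mf(q_i)\le c$ and $Mf(p_j)\le0$. Replacing $c$ by $0$ defines $\mathrm{Hom}(H,F_0)$. By the Minkowski–Weyl theorem we can compute generators such that
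$$\mathrm{Hom}(H,F_0)=\mathrm{cone}(g_1,\dots,g_b),\qquad \mathrm{Hom}(H,F)=\mathrm{conv}(f_1,\dots,f_a)+\mathrm{Hom}(H,F_0),$$
with $a=0$ if $\mathrm{Hom}(H,F)$ is empty. Put $\alpha(H)=F^{\times a}\times F_0^{\times b}$ and $\eta_H=(f_1,\dots,f_a,g_1,\dots,g_b)$.

A simulation from $H$ to $F$ has the form $\sum\lambda_if_i+\sum\mu_jg_j$, with nonnegative coefficients and $\sum\lambda_i=1$. It factors through $\eta_H$ by the map $(\bar x,\bar y)\mapsto\sum\lambda_ix_i+\sum\mu_jy_j$, which is a simulation from $\alpha(H)$ to $F$. Simulations to $F_0$ factor in the same way, with all $\lambda_i=0$. Simulations to products factor componentwise. So $\mathbf D$ has computable best abstractions.

If $S$ is attainable, Theorem 2 gives a computable robust operator with $F^\circledast\subseteq S$. Restrict it to $\mathbf D$ and lift it. Since $F\in\mathbf D$, the value of the lifting at $F$ lies in $F^\circledast$. ∎

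### 6.3 Affine Loops

Template hulls are large when a path relation contains an affine subspace.

**Observation 1.** *Suppose that $K\supseteq z+L$ for a linear subspace $L$, and that every $b\in B$ that vanishes on $L$ also vanishes at $u$. Then $z+u\in\mathrm{hull}_B(K)$.*

*Proof.* Consider a list from $B$, and evaluate it at $(z+l)-(z+u)=l-u$ for $l\in L$. The forms that vanish on $L$ give $0$. If there is any other form in the list, the first one is negative for a suitable $l$. In either case the list does not separate. ∎

Let $F$ be the loop body $x'=Mx+c$ over $\mathbb Q^d$. Let $p\ge1$ be least such that $\lambda^p=1$ for every eigenvalue $\lambda$ of $M$ that is a root of unity. Put
$$N=\mathrm{im}\,M^d(M^p-I).$$
The subspace $N$ is invariant under $M$, and on $\mathbb Q^d/N$ the powers of $M$ form a finite monoid.

**Theorem 4.** *For this loop, a transition formula $S\supseteq F^*$ is attainable iff $F^k+(\{0\}\times N)\subseteq S$ for all sufficiently large $k$.*

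*Proof.* The set $F^k$ is a translate of $L_k=\{(x,M^kx):x\in\mathbb Q^d\}$.

Suppose that a form $b(x,x')=b_1(x)+b_2(x')$ vanishes on both $L_k$ and $L_{k+q}$, where $k\ge d$ and $q\ge1$. Then $b_2M^k(M^q-I)=0$, and so $b_2M^k(M^{pq}-I)=0$. Write $X^{pq}-1=(X^p-1)g(X)$. Every root of $g$ is a root of unity whose $p$-th power is not $1$, so $g(M)$ is invertible. Also $\mathrm{im}\,M^k=\mathrm{im}\,M^d$. Therefore $M^k(M^{pq}-I)$ has image $N$, and $b$ vanishes on $\{0\}\times N$.

Now let $S$ be attainable, and take $B$ from Theorem 2. For all but finitely many $k$, every $b\in B$ that vanishes on $L_k$ vanishes on $\{0\}\times N$. For these $k$, Observation 1 gives
$$F^k+(\{0\}\times N)\subseteq\mathrm{hull}_B(F^k)\subseteq S.$$

Conversely, suppose that the inclusion holds for all large $k$. For $k\ge d$, the subspace $L_k+(\{0\}\times N)$ depends only on $k$ modulo $p$. So every $F^k$ lies in an affine subspace contained in $S$, and these can be chosen with finitely many direction spaces. Let $B$ contain forms defining each of these direction spaces, together with their negations. Then $\mathrm{hull}_B(F^k)\subseteq S$ for all $k$, and Theorem 2 applies. ∎

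**Corollary 1.** *If no eigenvalue of $M$ is zero or a root of unity, then every robust iteration operator maps the rational loop $x'=Mx+c$ to* true.

*Proof.* Here $N=\mathbb Q^d$. ∎

**Example 1.** Let $F$ be the loop body of L3, including its guard. For $k\ge1$, the relation $F^k$ is
$$x+k-1<n\ \wedge\ x'=x+k\ \wedge\ y'=y+kx+\tfrac{k(k+1)}2\ \wedge\ n'=n.$$
In the coordinates $(x,y,n;x',y',n')$, it is invariant under translation along $\ell_k=(1,0,1;1,k,1)$.

Let $e$ be the unit vector of $y'$. A form with $b(e)\ne0$ vanishes at $\ell_k$ for at most one $k$. By Theorem 2 and Observation 1, every robust iteration operator has $F^k+\mathbb Qe\subseteq F^\circledast$ for large $k$. Its summary thus relates $(1,0,k+1)$ to $(k+1,-1,k+1)$, a state that exits the loop and violates the assertion.

In the flow graph of the whole program, however, every path to the exit entails $y'\ge0$. By Theorem 1 with the template $\{y'\}$, a strongly robust analysis proves the assertion. ∎

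Finitely many attainable summaries can be attained together, by intersecting the operators. This fails for infinite families. A *difference-bound relation* is a conjunction of constraints $u-v\le c$, where $u$ and $v$ are primed or unprimed variables.

**Corollary 2.** *No robust iteration operator is exact on all rational difference-bound relations. Consequently, the lifting recipe cannot be applied to exact closure on any class that contains them, such as the octagonal relations.*

*Proof.* Let $H_m$ be $t'=t+1\wedge\bigwedge_{0\le i<m}y_i'=y_{i+1}$, and let $F$ be $t'=t+1\wedge x'=2x$. Setting $y_i=2^ix$ gives a simulation from $F$ to $H_m$. If the operator is exact on $H_m$, then $F^\circledast\wedge t'=t+m$ entails $x'=2^mx$. But by Theorem 4, for large $m$ the set $F^\circledast$ contains every pair with $t'=t+m$. The second claim follows because the lifting of exact closure is exact on its own class. ∎

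Each $H_m$ alone does have an exact robust operator, by Theorem 2. Its powers are difference-bound relations, and $H_m^k$ is just $t'=t+k$ for $k>m$.

### 6.4 Integer Loops

Convex combinations do not preserve integrality, so Theorem 2 does not apply to integer variables. A version of its bound survives for directions. "For all sufficiently divisible $m$" means for all positive multiples of some positive integer.

**Theorem 5.** *Let $F=\{z\in\mathbb Z^{2d}:Mz\le c\}$ and $F_0=\{z\in\mathbb Q^{2d}:Mz\le0\}$. For each robust iteration operator there is a template $B$ with the following property. If $k\ge1$, $z\in F^k$, and $y\in\mathrm{hull}_B(F_0^k)$, then $z+my\in F^\circledast$ for all sufficiently divisible $m$.*

*Proof.* Put $E=F_0\cap\mathbb Z^{2d}$ and $W_r=(F\times E^{\times r})^\circledast$. For $z\in\mathbb Z^{2d}$ and $r\le2d+1$, define
$$T_r(z)=\{\bar\delta\in(\mathbb Q^{2d})^{\times r}:(z,m\bar\delta)\in W_r\text{ for all sufficiently divisible }m\}.$$

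By Fact 1 and Presburger quantifier elimination, the integer points of $W_r$ are described by a Boolean combination of linear inequalities and congruences. For sufficiently divisible $m$, the truth of each atom at $(z,m\bar\delta)$ depends only on $z$ and on the sign of a fixed linear form at $\bar\delta$. Hence $T_r(z)$ is a union of classes of $\sim_\Phi$, for a finite $\Phi$ independent of $z$. So these sets are definable, and only finitely many occur as $z$ varies.

For each $z$ they form a convex tower. (Drop) follows by projection. (Mix) with $t=i/j$ follows from the simulation
$$(x,x_1,\dots,x_r)\mapsto(x,\,(j-i)x_1+ix_2,\,jx_2,\dots,jx_r).$$
Let $B$ be the union of the templates of these finitely many towers.

Let $z\in F^k$. Clearing denominators in $r$ runs of $F_0$ shows that $(F_0^k)^{\times r}\subseteq T_r(z)$. By Proposition 1, $y\in T_1(z)$. Finally, $(x,x_1)\mapsto x+x_1$ is a simulation from $F\times E$ to $F$, so $z+my\in F^\circledast$. ∎

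For the integer versions of L2 and L3, the relation $F_0^k$ contains the line spanned by $(1,2^k)$ or by $\ell_k$, respectively. By Observation 1, for large $k$ its hull contains the direction that decreases only $x'$ or only $y'$. So over the integers too, a robust iteration operator cannot prove that doubling preserves positivity, and its summary cannot prove the assertion of L3.

## 7 Conclusion

For polyhedral flow graphs over the rationals, robust analyses in linear arithmetic prove exactly what finite templates prove when applied path by path. On any one such program, uncomputable analyses prove no more than computable ones. For a conjunctive rational loop with non-strict constraints, the lifting recipe already reaches this limit.

The limit comes from combining linear simulations with linear summaries. If formulas are instead semialgebraic over the reals, then any $S\supseteq F^*$ is attained by $H\mapsto\{z:\mathrm{Hom}(H,F)z\subseteq S\}$, with real linear maps as simulations. A robust analysis may therefore need nonlinear formulas even to prove a linear property of a linear program.

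Two cases remain open. We do not know an exact characterization for integer variables, or for iteration operators applied to disjunctive bodies. Theorem 5 and Theorem 2(1) give necessary conditions for them.

## A Proofs

### Proof of Lemma 2

A nonzero vector of a subspace is *elementary* if its support is minimal. Up to scaling, a subspace has finitely many elementary vectors, and they can be taken rational if the subspace is rational. We use the following result [18, Theorem 22.6].

> Let $L\subseteq\mathbb R^N$ be a subspace, and let $I_1,\dots,I_N$ be nonempty intervals, not necessarily closed or bounded. If $L$ does not meet $I_1\times\dots\times I_N$, then some elementary vector of $L^\perp$ has positive inner product with every point of that product.

Let $L\subseteq\mathbb R^A\times\mathbb R^A$ consist of the vectors $((a(u))_{a\in A},(a(u))_{a\in A})$ for real $u$. For each elementary vector $(c,e)$ of $L^\perp$, rational and chosen up to positive scaling, put into $A^+$ the form
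$$b=\sum_ac_aa=-\sum_ae_aa.$$

Suppose that $u_1\sim_{A^+}\delta_1$ and $u_2\sim_{A^+}\delta_2$. Define real intervals
$$I_a=\{a((1-t)u_1+tu_2):0<t<1\},\qquad J_a=\{s\,a(\delta_1+\delta_2):s>0\}.$$
The lemma asks for $u$ with $a(u)\in I_a$ and $a(u)\in J_a$ for all $a\in A$. This is a rational system of linear equations and strict inequalities, so a real solution yields a rational one.

If there is no solution, the quoted theorem gives $b\in A^+$ with
$$b((1-t)u_1+tu_2)>s\,b(\delta_1+\delta_2)\qquad\text{for all }0<t<1\text{ and }s>0.$$
Letting $s\to\infty$ gives $b(\delta_1)+b(\delta_2)\le0$. Letting $s\to0$, and then $t\to0$ or $t\to1$, gives $b(u_1)\ge0$ and $b(u_2)\ge0$. Since $b(u_i)$ and $b(\delta_i)$ have the same sign, all four values are zero. This contradicts the strict inequality. ∎

### Proof of Lemma 3

The relation $\sim_A$ has finitely many classes. Each is a polyhedron defined by homogeneous constraints, so it is closed under positive scaling.

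Let $\Sigma$ be a nonempty set of classes. By Fourier–Motzkin elimination, the Minkowski sum of its members is also defined by homogeneous constraints. If that sum omits $0$, one of the constraints is strict, which gives a form $b_\Sigma$ that is positive on the sum. Let $B$ consist of these forms.

Let $y\in\mathrm{hull}_B(K)$, and put $K_0=K-y$. Given a nonempty $K_j$, let $\Sigma_j$ be the set of classes that meet it. There are two cases.

- *The sum of $\Sigma_j$ contains $0$.* Then some vectors, one from each class, add up to $0$. By Carathéodory's theorem, $0$ is a combination of at most $D+1$ of them with positive coefficients. After rescaling, they show that at most $D+1$ points of $K$ are $A$-balanced at $y$, and we are done.
- *The sum omits $0$.* Put $b_{j+1}=b_{\Sigma_j}$. This form is nonnegative on $K_j$: any $u\in K_j$ becomes a point of the sum after adding arbitrarily small vectors from the other classes. Put $K_{j+1}=\{u\in K_j:b_{j+1}(u)=0\}$. This set meets fewer classes than $K_j$, since otherwise $b_{j+1}$ would vanish at a point of the sum.

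If the first case never occurs, then some $K_j$ is empty. The list $b_1,\dots,b_j$ then separates $y$ from $K$, contrary to the choice of $y$. ∎

### Proof of Lemma 4

The condition for a finite union is the conjunction of the conditions for its parts. So we may assume that $K$ is a single set $(a+\sum_l\mathbb Np_l)+C$ from Fact 1. A bounded polyhedron is a finite union of relative interiors of polytopes, so we may also assume that $C$ is one of these.

The lexicographically positive vectors form a convex set, and $\beta$ is affine in $u$. We may therefore replace $K$ by its convex hull $a+C+\mathrm{cone}(p_1,\dots,p_s)$. Splitting according to which $p_l$ have nonzero coefficients, we reduce to
$$K=\Bigl\{\sum_i\lambda_iq_i+\sum_l\mu_lp_l:\ \lambda_i>0,\ \mu_l>0,\ \sum_i\lambda_i=1\Bigr\}.$$
For $u$ of this form,
$$\beta(u,v)=\sum_i\lambda_i\,\beta(q_i,v)+\sum_l\mu_l\bigl(\beta(p_l,v)-\beta(0,v)\bigr).$$
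Positive scaling preserves lexicographic positivity, so the normalization $\sum_i\lambda_i=1$ is irrelevant. The condition thus says that every combination with positive coefficients of certain vectors $\gamma_1(v),\dots,\gamma_m(v)$ is lexicographically positive. Each of these vectors is affine in $v$.

If all of them vanish, the condition fails. Otherwise consider the first coordinate in which one of them is nonzero. If some vector is negative there, giving it a large coefficient violates the condition. If all are nonnegative there, the condition holds. This criterion is a computable Boolean combination of linear constraints on $v$. ∎
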